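# BACKWARD-FORWARD DYNAMIC PROGRAMMING WITHOUT COMMUTATIVITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward-forward model of Verdú and Poor uses two recursions to find the value of an $N$-stage problem under every constraint that fixes the decision at one stage. Its commutativity conditions generally fail in stochastic control and in games, where the obvious method takes order $N^2$ steps. This paper determines how much of the saving survives. We assume a fixed number $n$ of states, monotone stage operators that commute with the addition of constants, and boundedly many constraints per stage, each of bounded effect. For deterministic algorithms that access the operators by evaluation, small error $\varepsilon$ costs $N\min\{N,\varepsilon^{-(n-1)}\}$ evaluations, up to powers of $\log N$. The exponent $n-1$ is halved for concave operators with supergradients. Such algorithms cannot in general achieve linear cost even at a fixed small error: with two states the exact order is $N\varepsilon^{-1}\log N$ for $N^{-1/2}\le\varepsilon\le\varepsilon_0$. Linear cost is recovered for explicitly given additive-cost models whose stages are exponential means with bounded, possibly different, parameters. For explicitly given Markov decision problems at inverse-polynomial accuracy, two states admit nearly linear time, whereas three states require essentially quadratic time unless the strong exponential time hypothesis fails.

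**Key words.** backward-forward dynamic programming, monotone operators, Markov decision processes, dynamic games, complexity lower bounds

**AMS(MOS) subject classifications.** 90C39, 90C40, 68Q17

## 1. Introduction

Many applications of dynamic programming call for a whole family of values: for each stage $i$ and decision $d$, the value of the problem in which the $i$th decision is forced to be $d$. Verdú and Poor [1, Thm. 4.1] showed that one backward and one forward recursion produce all of them. Their hypotheses are that the objective decomposes in both directions, that the stage functionals $V_i$ commute with the generating operators, and that the $V_i$ commute with one another. The symbol-by-symbol decoder of Bahl et al. [2] is an instance of this principle. Later formulations, such as those of Aji and McEliece [3], Azuma, Shimbo and Matsumoto [4] and Asai [5], work with sums of products in a semiring. Reverse differentiation [6] needs no such structure, but it measures only infinitesimal changes.

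In this paper we ask what the whole family costs when only the backward recursion is available. As an example, suppose that a controlled Markov process must be shut down for one period, and that we want the optimal expected cost for every possible date of the shutdown. The controller knows the date in advance, so the earlier decisions adapt to it. Minimizations alternate with expectations, and the result of [1] does not apply. Solving the problem again for each date takes order $N^2$ steps. Approximating a value function at every stage, as in [7], requires a per-stage accuracy of order $1/N$, which again costs a power of $N$. We know of no earlier study of the complexity of this problem.

The table summarizes the answer. It assumes Properties M1 and M2 of §2, with $n$ and the number of constraints per stage fixed and with $m=n-1$. The first two rows count operator evaluations made by deterministic algorithms, for small $\varepsilon$ and large $N$.

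| Operators | Cost of all the constrained values within $\varepsilon$ |
|---|---|
| monotone | $N\min\{N,\varepsilon^{-m}\}$ up to powers of $\log N$; at least order $N\varepsilon^{-m}\log N$ if $\varepsilon\ge N^{-1/(2m)}$, which is exact for $n=2$ |
| concave, with supergradients | $N\min\{N,\varepsilon^{-m/2}\}$ up to powers of $\log N$ |
| explicit exponential means, bounded parameters | at most $N(\log(1/\varepsilon))^{O(1)}$ operations |
| explicit Markov decision problems, $n=2$ | at most $N(\log(N/\varepsilon))^{O(1)}$ bit operations, for data of logarithmic length |
| explicit Markov decision problems, $n=3$ | $N^{2-o(1)}$ at inverse-polynomial accuracy, under the strong exponential time hypothesis |

Several of the tools are borrowed. Error accumulation is controlled by the merge-and-reduce idea of geometric approximation [8], and the exponent $m/2$ goes back to Dudley [9]. The treatment of exponential means combines the invariance of complex cones [10] with Barvinok's interpolation method [11]. The evaluation lower bounds use the adversary argument of information-based complexity [12]. The two-state algorithm shares subtrees of balanced trees, as in [13], [14].

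The model is presented in §2. Three iterations that replace the forward recursion are given in §3, and the lower bounds are proved in §4. The threshold between two and three states is established in §5.

## 2. Operator model with single-stage constraints

*Glossary of notation.*

- $S=\{1,\dots,n\}$: state space, with $n\ge2$, $m=n-1$, and initial state $x_0$.
- $L\in\mathbb R^n$: function of states. For real $a$, $L+a$ adds $a$ to every component.
- $\max L$, $\operatorname{osc}L=\max L-\min L$, $\|L\|$: largest component, oscillation, and supremum norm.
- $\operatorname{dist}(L,L')=\max_{x<n}|(L-L')(x)-(L-L')(n)|$. This is at most $\operatorname{osc}(L-L')$.
- $\kappa$: bound on the number of constrained decisions examined at each stage.
- $c,C,\varepsilon_0,N_0$: positive constants that depend only on $n$ and $\kappa$, unless stated otherwise.

Throughout, $N\ge2$, $0<\varepsilon\le1/2$, and $\log$ has base 2.

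Stage $i=1,\dots,N$ has a decision set $D_i$, a generating operator $H_i$, and a functional $V_i$ on functions of the decision. We let $V_i$ depend on the current state, so that turn-based games are included. The stage operators and the cost-to-go functions are
$$T_iL(x)=V_i[H_iL(x,\cdot)],\qquad B_{i-1}=T_iB_i,$$
where $B_N$ is given. Forcing the decision $d$ at stage $i$ replaces $B_{i-1}$ by the *constrained vector* $Y_i^d=H_iB_i(\cdot,d)$. The quantities sought are
$$W_i(d)=\varphi_{i-1}(Y_i^d),\qquad\text{where}\quad \varphi_t(L)=(T_1\cdots T_tL)(x_0).\tag{1}$$
The functional $\varphi_t$ plays the part of the cost-to-arrive.

*Example.* Let
$$H_iL(x,d)=g_i(x,d)+\sum_yP_i(y\mid x,d)L(y),\tag{2}$$
where $P_i$ is a transition probability. With $V_i=\min$ this is a Markov decision problem, and with both $\min$ and $\max$ it is a stochastic game. With deterministic transitions and state-independent $V_i$ that commute with the addition of constants, (1) is the problem of [1, §4] for an additive objective.

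We use the following two properties in place of the commutativity conditions.

**M1.** *Monotonicity and homogeneity.* If $L\le L'$, then $T_iL\le T_iL'$. Moreover, $T_i(L+a)=T_iL+a$ for all real $a$.

**M2.** *Bounded effect.* For every constrained decision, $\operatorname{osc}(Y_i^d-B_{i-1})\le1$.

Any other bound $\Delta$ in M2 reduces to this one when $\varepsilon$ is replaced by $\varepsilon/\Delta$. No discounting or ergodicity is assumed. Since $L\le L'+\max(L-L')$, M1 gives the familiar inequality [15]
$$\max(T_iL-T_iL')\le\max(L-L').$$
Hence $T_i$ and $\varphi_t$ are nonexpansive in the supremum norm, and $T_t$ maps
$$Z_t=\{L:\operatorname{osc}(L-B_t)\le1\}$$
into $Z_{t-1}$.

An *evaluation* submits a pair $(i,L)$ and returns $T_iL$. If $T_i$ is concave, a *first-order evaluation* also returns a supergradient of each component. By M1 these supergradients are probability vectors. In a Markov decision problem they are the transition probabilities of the minimizing decisions. The $B_i$ and $Y_i^d$ cost one backward recursion, and we regard them as given. Direct use of (1) then takes $O(N^2)$ evaluations.

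Any operators $T_i$ satisfying M1, together with one prescribed vector $Y_i$ per stage, come from a model of the form (2) with deterministic transitions. To see this, let the decisions be the next states, at zero cost, and let $V_i$ at state $x$ be the $x$th component of $T_i$. Then add one decision that $V_i$ ignores, which leads to state 1 at cost $Y_i(x)-B_i(1)$. We may therefore specify a problem by listing the $T_i$ and $Y_i$.

## 3. Backward-forward iterations for three classes of operators

### 3.1. Monotone operators

The first iteration lets nearby constrained problems share a trajectory. The errors stay small because no problem changes its trajectory often.

**Theorem 3.1.** *Under M1 and M2, all the $W_i(d)$ can be found within $\varepsilon$ with $O\big(N(\varepsilon^{-1}\log N)^m\big)$ evaluations.*

*Proof.* Put $\eta=\varepsilon/\log(\kappa N)$. For $t=N-1,\dots,0$ we keep a list of representatives in $Z_t$. Each constrained problem introduced so far is attached to one representative, together with an additive offset. The weight of a representative is the number of problems attached to it.

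At level $t$, add each $Y_{t+1}^d$ as a new representative. The coordinates $(L-B_t)(x)-(L-B_t)(n)$, $x<n$, map $Z_t$ into $[-1,1]^m$. Divide this cube into at most $(2/\eta+1)^m$ cells of side at most $\eta$.

While two representatives $L$ and $L'$ occupy the same cell, with $L$ no heavier than $L'$, delete $L$. Attach its problems to $L'$, and add $a=L(n)-L'(n)$ to their offsets. Since $\|L-(L'+a)\|\le\eta$, this changes each of their values by at most $\eta$. When no such pair remains and $t\ge1$, apply $T_t$ to the survivors. At $t=0$, read off the component $x_0$ and add the offsets.

Whenever a problem is moved, the weight of its representative at least doubles. It is therefore moved at most $\log(\kappa N)$ times, and its total error is at most $\varepsilon$. Each stage uses at most $(2/\eta+1)^m$ evaluations. □

### 3.2. Concave operators

In stochastic control, $\varphi_t$ is a minimum of affine functions, one for each policy. The next iteration proceeds forward and retains only a few of them.

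We use the following property of the center-of-gravity method [16, Thm. 2.1]. If a concave function on a convex body in $\mathbb R^m$ takes values in $[-A,A]$, then the best of the first $k$ points queried is within $2A(1-1/e)^{k/m}$ of the maximum.

**Lemma 3.1.** *Let $\psi$ be concave on $\mathbb R^m$, with supergradients in $[0,1]^m$. Let $K=[-1,1]^m$ and $0<\eta\le1/2$. With $O(\eta^{-m/2}\log(1/\eta))$ queries for a value and a supergradient, one can find tangent planes whose minimum $U$ satisfies $\psi\le U\le\psi+\eta$ on $K$.*

*Proof.* Take a grid of $O(\eta^{-m/2})$ points that comes within Euclidean distance $\sqrt\eta$ of every point of $[-2,1]^m$. For each grid point $z$, put $q_z(y)=\frac12|y-z|^2$. Run the center-of-gravity method on $\psi-q_z$ over $K$ for $C\log(1/\eta)$ steps. Let $U$ be the minimum of all the tangent planes of $\psi$ so obtained.

At the queried points, $U$ has the same values as $\psi$ and admits the same supergradients. Each run is thus also a valid run for $U-q_z$, whose oscillation on $K$ is bounded in terms of $m$. Consequently
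$$\max_K(U-q_z)\le\max_K(\psi-q_z)+\eta/2.$$
Given $y\in K$ and a supergradient $p$ of $\psi$ at $y$, choose $z$ with $|y-p-z|\le\sqrt\eta$. Then
$$U(y)\le q_z(y)+\max_{w\in\mathbb R^m}\{\psi(y)+p\cdot(w-y)-q_z(w)\}+\frac\eta2=\psi(y)+\frac12|y-z-p|^2+\frac\eta2,$$
which is at most $\psi(y)+\eta$. □

**Theorem 3.2.** *Suppose that M1 and M2 hold and that the $T_i$ are concave. Put $\eta=\varepsilon/\log N$. Then all the $W_i(d)$ can be found within $\varepsilon$ with $O\big(N\log N\cdot\eta^{-m/2}\log(1/\eta)\big)$ first-order evaluations.*

*Proof.* Let $F_0(L)=L(x_0)$. For $1\le t<N$, obtain $t'$ from $t$ by changing its last nonzero binary digit to zero, and put
$$G_t=F_{t'}\circ T_{t'+1}\cdots T_t.$$
By induction, $G_t$ is concave, monotone and additively homogeneous. A value and a supergradient of $G_t$ cost $t-t'$ first-order evaluations, by the chain rule.

Apply Lemma 3.1 to $y\mapsto G_t(B_t+(y,0))$, and let $F_t$ be the minimum of the corresponding tangent planes of $G_t$. By homogeneity, $G_t\le F_t\le G_t+\eta$ on $Z_t$. Since $T_{t'+1}\cdots T_t$ maps $Z_t$ into $Z_{t'}$, induction gives
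$$\varphi_t\le F_t\le\varphi_t+\nu(t)\eta\quad\text{on }Z_t,$$
where $\nu(t)\le\log N$ is the number of nonzero binary digits of $t$. Thus $F_{i-1}(Y_i^d)$ is within $\varepsilon$ of $W_i(d)$. The count of evaluations follows from $\sum_{t<N}(t-t')=O(N\log N)$. □

### 3.3. Exponential means

Let $H_i$ be given by (2), with at most $\kappa$ decisions, and let
$$V_i[q]=-\beta_i^{-1}\ln\sum_dw_i(d)e^{-\beta_iq(d)}.\tag{3}$$
Here $w_i$ is a probability vector, and $\beta_i=0$ stands for the ordinary mean. Both $w_i$ and $\beta_i$ may depend on the state. This class includes entropy-regularized control problems and games. Functionals with different parameters do not commute in general. Nevertheless there is a forward recursion whose size is independent of the horizon.

**Theorem 3.3.** *Suppose that (2), (3) and M2 hold, with all $|\beta_i|\le\beta$ for some $\beta\ge1$. Put*
$$k=\big\lceil e^{\beta/2}\big(\beta/2+\ln(\pi/\varepsilon)\big)\big\rceil,\qquad R=\binom{n+k}{k}.$$
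*Then all the $W_i(d)$ can be found within $\varepsilon$ with $N(\kappa R)^{O(1)}$ arithmetic operations, exponentials and logarithms.*

*Proof.* Consider the tube $\Omega=\{L\in\mathbb C^n:\operatorname{osc}\operatorname{Im}L<\pi/\beta\}$. For $L\in\Omega$, let $J$ be the smallest interval containing the components of $\operatorname{Im}L$. Every $q(d)=H_iL(x,d)$ has imaginary part in $J$.

If $\beta_i\ne0$, the numbers $e^{-\beta_iq(d)}$ lie in the sector with arguments $-\beta_iJ$, whose angle is less than $\pi$. Their weighted sum is therefore nonzero and lies in the same sector. Choosing the logarithm with argument in $-\beta_iJ$ extends $T_i$ holomorphically to $\Omega$, with $\operatorname{Im}T_iL(x)\in J$. The same conclusion is immediate if $\beta_i=0$. Hence $T_i\Omega\subset\Omega$, and every $\varphi_t$ is holomorphic on $\Omega$ with $\operatorname{Im}\varphi_t(L)\in J$.

Write a constrained vector at level $t$ as $B_t+h+a$, with $\|h\|\le1/2$. The map $\zeta(\omega)=(4/\beta)\operatorname{artanh}\omega$ takes the unit disk to the strip $|\operatorname{Im}\zeta|<\pi/\beta$. Thus
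$$v(\omega)=\varphi_t(B_t+\zeta(\omega)h)=\sum_{j\ge0}v_j\omega^j$$
is holomorphic in the disk, and $|\operatorname{Im}v|\le\pi/(2\beta)$ there. Taking Fourier coefficients of $\operatorname{Im}v$ gives $|v_j|\le\pi/\beta$ for $j\ge1$.

The value sought is $a+v(\rho)$, where $\rho=\tanh(\beta/4)$ satisfies $1-\rho\ge e^{-\beta/2}$. Discarding the terms with $j>k$ causes an error of at most
$$\pi e^{\beta/2}\exp(-ke^{-\beta/2})\le\varepsilon.$$

The coefficients $v_0,\dots,v_k$ are determined by the Taylor polynomial $F_t$ of degree $k$ of $\varphi_t$ at $B_t$. Because $T_tB_t=B_{t-1}$, we obtain $F_t$ exactly by substituting the Taylor polynomial of $T_t$ at $B_t$ into $F_{t-1}$ and truncating. These polynomials have $R$ coefficients, so each stage costs $(\kappa R)^{O(1)}$ operations. □

For fixed $\beta$, the cost per stage is polylogarithmic in $1/\varepsilon$ when $n$ is fixed. It is polynomial in $n$ when $\varepsilon$ is fixed.

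## 4. Lower bounds on the number of evaluations

In this section the algorithms are deterministic, and their computations between evaluations are unrestricted. One constrained decision per stage suffices. In each proof we run the algorithm on a nominal problem. We then construct a second problem with the same $B_i$, the same $Y_i$ and the same answers to all evaluations, but with some value larger by more than $2\varepsilon$.

**Lemma 4.1.** *Let $\Gamma$ consist of $M$ vectors whose pairwise distances, measured by $\operatorname{dist}$, are at least $\frac12M^{-1/m}$. Let $G$ have at most $q$ elements, where $1\le q\le2^{-m-1}M$. Then at least half the elements of $\Gamma$ are at distance at least $q^{-1/m}/16$ from every element of $G$.*

*Proof.* Put $\rho=(2q)^{-1/m}/8$, so that $4\rho M^{1/m}\ge1$. A ball of radius $\rho$ contains at most $(4\rho M^{1/m}+1)^m\le M/(2q)$ elements of $\Gamma$. □

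### 4.1. Dependence on the accuracy

**Theorem 4.1.** *Let $\varepsilon\le\varepsilon_0$ and $N\ge N_0$.*

*(a) A deterministic algorithm with error at most $\varepsilon$ on all problems satisfying M1 and M2 needs $cN\min\{N,\varepsilon^{-m}\}$ evaluations in the worst case.*

*(b) If the $T_i$ are also concave, it needs $cN\min\{N,\varepsilon^{-m/2}\}$ first-order evaluations in the worst case.*

*Proof.* Put $N_1=\lfloor N/2\rfloor$, $\lambda=1/N$ and $B_N=0$. Let $T_i$ be the identity for $i>N_1$, and let
$$T_iL=(1-\lambda)L+\lambda h_i(L)\qquad(i\le N_1).$$
The real functionals $h_i$ will be monotone and additively homogeneous, with $h_i(0)=0$. Thus every $B_i$ is zero.

Let $K=\lfloor(N/2)^{1/m}\rfloor$, and let $\Gamma$ consist of the $K^m$ vectors $(k_1,\dots,k_m,0)/K$ with integers $0\le k_x<K$. Use these as constrained vectors at stages beyond $N_1$, and use $0$ at the remaining stages. The value belonging to $y\in\Gamma$ is
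$$(1-\lambda)^{N_1}y(x_0)+\lambda\sum_{i\le N_1}h_i(\theta_iy),\qquad\theta_i=(1-\lambda)^{N_1-i}\in[1/2,1].\tag{4}$$

In the nominal problem all the $h_i$ equal one functional $h$. Let $G_i$ consist of $0$ and the points at which $T_i$ is evaluated. In the second problem we take $h_i=\min_{g\in G_i}h_g$, where $h$ and $h_g$ are defined as follows.

In case (a), $h$ is the arithmetic mean and $h_g(L)=h(g)+\max(L-g)$. Then
$$h_g(L)-h(L)\ge\operatorname{osc}(L-g)/n.$$

In case (b), $h(L)=-\ln\big(n^{-1}\sum_xe^{-L(x)}\big)$ and $h_g$ is its tangent plane at $g$. The gradient $p_L$ of $h$ is proportional to $e^{-L}$, and $h_g(L)-h(L)$ is the relative entropy of $p_g$ with respect to $p_L$. If $\operatorname{osc}L\le1$, then $p_L\ge1/(en)$. Since $\operatorname{osc}\ln(p_g/p_L)=\operatorname{osc}(L-g)$, Pinsker's inequality gives
$$h_g(L)-h(L)\ge c\min\{1,\operatorname{osc}(L-g)\}^2.$$

In both cases $h_i\ge h$, with equality on $G_i$. In case (b), $h_i$ is concave and admits the same supergradients as $h$ on $G_i$. Hence the algorithm cannot distinguish the two problems.

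Let $r=1$ in case (a) and $r=2$ in case (b). Put $q=\lfloor c'\min\{N,\varepsilon^{-m/r}\}\rfloor$ for a small constant $c'$; the hypotheses make $q\ge1$. If the algorithm makes at most $qN_1/2$ evaluations, then $|G_i|\le q$ for at least half of the stages $i\le N_1$. Lemma 4.1 applies to $\theta_i\Gamma$ at each such stage. By (4), the two values then differ by at least $cq^{-r/m}$ on average over $\Gamma$. This exceeds $2\varepsilon$ when $c'$ is small. □

### 4.2. Dependence on the horizon

The logarithm in Theorem 3.1 arises because a trajectory may be merged at $\log N$ different time scales. The following construction forces a separate payment at each scale.

**Theorem 4.2.** *Let $N^{-1/(2m)}\le\varepsilon\le\varepsilon_0$. A deterministic algorithm with error at most $\varepsilon$ on all problems satisfying M1 and M2 needs $cN\varepsilon^{-m}\log N$ evaluations in the worst case.*

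*Proof.* By making surplus stages identities, we may assume that $N=2^\Lambda$; this affects only the constants. We count time backward, by $\tau=N-t$. Trajectory $s\in\{0,\dots,N-1\}$ starts at time $s+1$, as the constrained vector of stage $N-s$. Its binary digits are denoted by $s_0,s_1,\dots$.

*The nominal trajectories.* At time $\tau>s$, assign $s$ to *group* $j$, where $j$ is the highest binary position at which $s$ and $\tau$ differ. Group $j$ is present exactly when digit $j$ of $\tau$ is 1. It then has $2^j$ members, whose lowest $j$ digits run through all possibilities.

Put $w=2^{-j}(\tau\bmod2^j)$, $\gamma=2^{-1/m}$ and $u=(1,\dots,1,-1)$. Let $b_x$ be the $x$th unit vector minus the constant $1/n$. Define
$$X_s(\tau)=-20(2j+w)u+O_s(\tau),\qquad O_s(\tau)=\gamma^{j+w}\sum_{i<j}s_i\gamma^{-i}b_{1+(i\bmod m)}.$$
The vector $O_s$ has mean zero. Because $\gamma^m=1/2$, it satisfies $\|O_s\|\le\operatorname{osc}O_s\le2$. For the same reason, distinct members of group $j$ satisfy
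$$\operatorname{dist}(O_s,O_{s'})\ge\gamma^{j+1}\ge\tfrac12\,2^{-j/m}.\tag{5}$$

Let $j^*$ be the position of the lowest zero digit of $\tau$. In passing to $\tau+1$, the groups $j<j^*$ *merge* into group $j^*$, which has $w=0$. Each group $j>j^*$ persists, and its $w$ increases by $2^{-j}$.

For $s,s'<\tau<N$, put
$$\sigma(s,s')=\max\big(X_s(\tau)-X_{s'}(\tau)\big)-\max\big(X_s(\tau+1)-X_{s'}(\tau+1)\big).$$
With $c_1=(1-\gamma)/n$, we claim that
$$\sigma(s,s')\ge c_12^{-j}\operatorname{osc}(O_s-O_{s'})\quad\text{if both belong to group }j,\tag{6}$$
$$\sigma(s,s')\ge2^{-j}\quad\text{if they belong, in either order, to groups }j<j'.\tag{7}$$

Within a group, the step multiplies $X_s-X_{s'}=O_s-O_{s'}$ by a positive factor that is at most $\gamma^{2^{-j}}\le1-(1-\gamma)2^{-j}$. This holds whether or not the group merges. A vector of mean zero has maximum at least $1/n$ times its oscillation, so (6) follows.

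For different groups, $X_s-X_{s'}=\pm Au+v$ with $A\ge20$ and $\|v\|\le4$. For any $A\ge0$, the maximum of such a vector is within 4 of $A$. When $A\ge4$, it equals $A+\max\{v(x):\pm u(x)=1\}$. There are three cases.

(i) Neither group merges. Then $A$ decreases by $20(2^{-j}-2^{-j'})\ge10\cdot2^{-j}$ and remains at least 20, while $v$ changes by at most $4\cdot2^{-j}$. Thus $\sigma\ge6\cdot2^{-j}$.

(ii) Only group $j$ merges. Then $2j+w$ increases by at least 1, and the corresponding quantity for group $j'$ increases by at most $1/2$. So $A$ decreases by at least 10 and remains nonnegative. Thus $\sigma\ge10-8$.

(iii) Both groups merge. Then $A$ drops to zero, and $\sigma\ge20-8$.

This proves (7).

*The operators.* Put $r=1/(84\Lambda)$. Given numbers $e_s(\tau)\ge0$, define for $1\le\tau<N$
$$T_{N-\tau}L(x)=\min_{s<\tau}\big\{rX_s(\tau+1)(x)+re_s(\tau)+\max(L-rX_s(\tau))\big\}.\tag{8}$$
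These operators satisfy M1. Suppose that
$$e_s(\tau)-e_{s'}(\tau)\le\sigma(s,s')\quad\text{for all }s,s'<\tau.\tag{9}$$
Then, at $L=rX_s(\tau)$, the index $s$ attains the minimum in (8) for every $x$. Hence
$$T_{N-\tau}(rX_s(\tau))=rX_s(\tau+1)+re_s(\tau).\tag{10}$$

Let $T_N$ be the identity, let $B_N=rX_0(1)$, and let $Y_{N-s}=rX_s(s+1)$. As long as $e_0(\tau)=0$ for all $\tau$, we have $B_{N-\tau}=rX_0(\tau)$ for $\tau\ge1$. Property M2 holds because $\operatorname{osc}(X_s-X_0)\le80\Lambda+4\le1/r$. The nominal problem has all $e_s(\tau)=0$, which satisfies (9) by (6) and (7).

*The second problem.* For each evaluation of $T_{N-\tau}$ and each $x$, mark at time $\tau$ one index that attains the minimum in (8). Also mark the index 0 at every time. For $s$ in group $j$ at time $\tau$, set
$$e_s(\tau)=c_12^{-j}\min\big\{1,\ \min_{s'}\operatorname{osc}(O_s-O_{s'})\big\},$$
where $s'$ ranges over the marked members of that group and an empty minimum is $+\infty$.

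Condition (9) follows from (6) within a group and from (7) between groups. The $e_s$ are nonnegative and vanish at marked indices, so all the evaluations return their nominal answers. By (10), the value of trajectory $s$ increases by $r\sum_\tau e_s(\tau)$.

*Counting.* There are at least $N\Lambda/6$ pairs $(\tau,j)$ with $\tau<N$, $j\ge\Lambda/2$ and group $j$ present. Let $1\le q\le2^{-m-1}\sqrt N$, and suppose that the algorithm makes at most $qN\Lambda/(12n)$ evaluations. Each evaluation marks at most $n$ indices. Hence at least $N\Lambda/12$ of these pairs have at most $q$ marked members.

For each such pair, (5) and Lemma 4.1 give
$$\sum_{s\in\text{group }j}e_s(\tau)\ge c_1q^{-1/m}/32.$$
The average increase of the $N$ values is therefore at least $c_2q^{-1/m}$, where $c_2=c_1/(84\cdot12\cdot32)$. The choice $q=\lfloor(c_2/(3\varepsilon))^m\rfloor$ is admissible in the stated range of $\varepsilon$, and it makes this average exceed $2\varepsilon$. □

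**Corollary.** *Under M1 and M2, with two states and $N^{-1/2}\le\varepsilon\le\varepsilon_0$, the optimal worst-case number of evaluations for deterministic algorithms is $\Theta(N\varepsilon^{-1}\log N)$.*

## 5. Application to explicitly given controlled Markov processes

An algorithm that sees the costs and transition probabilities may escape the bounds of §4. At high accuracy, the outcome changes abruptly between two states and three. In this section $H_i$ is given by (2), the costs lie in $[0,1]$, and $B_N=0$.

### 5.1. Two states

**Theorem 5.1.** *Let $n=2$, with at most $\kappa$ decisions per stage, and let each $V_i$ be a minimum or a maximum at each state. Suppose that the data are rational numbers with $O(\log(N/\varepsilon))$ bits. Then all the $W_i(d)$ can be found within $\varepsilon$ in $N(\log(N/\varepsilon))^{O(1)}$ bit operations. Property M2 is not needed.*

*Proof.* Put $\delta=L(1)-L(2)$, and write $T_t(\delta,0)=(p(\delta),q(\delta))$ and $f=p-q$. The functions $p$ and $q$ have slopes in $[0,1]$. The line splits into at most $2\kappa$ intervals on which both are affine. We have $\varphi_t(L)=L(2)+\psi_t(\delta)$, where $\psi_t$ is 1-Lipschitz and
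$$\psi_t=q+\psi_{t-1}\circ f.$$
Let $I_t=[-(N-t),N-t]$ for $0\le t<N$. This interval contains the arguments $\delta$ of the constrained vectors at level $t$, and $f(I_t)\subset I_{t-1}$.

Fix $\eta=\varepsilon/(CN)$ and $\xi=\eta/(CN)$, with $C$ large. Starting from $F_0=\psi_0$, we construct continuous piecewise affine functions $F_t$ on $I_t$ with three properties:

(i) every piece has length at least $\eta-2\xi t\ge\eta/2$;

(ii) every slope is within $O(t\xi/\eta)\le1$ of $[0,1]$;

(iii) $|F_t-\psi_t|\le t(12\kappa\eta+2\xi)$.

*One stage.* First form $q+F_{t-1}\circ f$. A slope $\theta$ becomes $(1-\theta)q'+\theta p'$, so the tolerance in (ii) is preserved. Since $|f'|\le1$, composition with $f$ does not shorten a whole piece. Only the first and last pieces in each of the $2\kappa$ intervals can be shorter than $\eta-2\xi(t-1)$.

While such a short piece exists, replace it and one neighbor by their chord. Each replacement reduces the number of short pieces, preserves (ii), and changes the function by at most $3\eta$. There are at most $4\kappa$ replacements.

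Finally, round as described below. This moves each vertex of the graph by at most $\xi$ in each coordinate. Lengths decrease by at most $2\xi$, slopes change by $O(\xi/\eta)$, and the error increases by at most $2\xi$. Thus (i)–(iii) hold for $F_t$.

*Representation.* Store the two end vertices and a balanced binary tree whose leaves are the pieces. By (i), its height is at most some $h=O(\log(N/\varepsilon))$. A node that spans the vertices $(\delta_0,v_0)$ and $(\delta_2,v_2)$, and divides at $(\delta_1,v_1)$, stores
$$s=\frac{\delta_1-\delta_0}{\delta_2-\delta_0}\qquad\text{and}\qquad v_1-(1-s)v_0-sv_2.$$
These numbers are unchanged by an increasing affine change of variable and by the addition of an affine function. A decreasing change of variable is recorded by a reflection flag on the pointer to the node. The coordinates of a vertex are recovered by descending from the root.

Nodes are never overwritten, so a subtree can be used several times. Splitting and concatenating balanced trees in this way creates $O(h)$ new nodes [13], [14], and one stage needs $O(\kappa)$ such operations. Compute the numbers in the new nodes exactly from the vertex coordinates. Then round them, together with the two end values, to $b$ binary places.

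Each level of the tree adds at most $5N2^{-b}$ to the displacement of a vertex. Hence some $b=O(\log(N/\varepsilon))$ keeps all displacements below $\xi$. The exact coordinates used within one stage have $O(hb)$ bits, so each stage takes polylogarithmic time.

Lastly, run the backward recursion with rounding to $b$ places. By nonexpansiveness, this gives every $Y_i^d$ within $O(N2^{-b})$. One descent in the tree of $F_{i-1}$, at the nearest point of $I_{i-1}$, then gives $W_i(d)$ within $\varepsilon$. □

### 5.2. Three states

The orthogonal vectors problem asks whether two sets $\mathcal A,\mathcal B\subset\{0,1\}^\ell$, each of size $M$, contain vectors $a\in\mathcal A$ and $b\in\mathcal B$ with $a\cdot b=0$. The strong exponential time hypothesis implies the following [17], [18]. For every $\nu>0$ there is a constant $K$ such that this problem, with $\ell=\lceil K\log M\rceil$, cannot be solved in time $O(M^{2-\nu})$.

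**Theorem 5.2.** *Assume the strong exponential time hypothesis. For every $\nu>0$ there is a constant $C_\nu$ with the following property. No algorithm running in time $O(N^{2-\nu})$ finds all the $W_i(d)$ within $N^{-C_\nu}$ for all Markov decision problems with three states, two decisions per stage, and rational data of at most $C_\nu\log N$ bits. This remains true for problems that satisfy M2.*

*Proof.* We encode each $a\in\mathcal A$ in a constrained vector and each $b\in\mathcal B$ in a block of stages.

*Encoding.* Put $c_k=3^{\ell+1-k}$, $\alpha_{\ell+1}=1$ and $\alpha_k=c_k+(2a_k-1)\alpha_{k+1}$. Then $\alpha_k$ is an integer in $[c_k/2,3c_k/2]$. Given $b$, define $\delta_1=\alpha_1$ and, for $k\le\ell$,
$$\delta_{k+1}=\begin{cases}|\delta_k-c_k|,&b_k=0,\\ c_k-\delta_k,&b_k=1.\end{cases}$$
We claim that $\delta_{\ell+1}=1$ if and only if $a\cdot b=0$.

If $a\cdot b=0$, then $\delta_k=\alpha_k$ for every $k$. Conversely, suppose that $\delta_{\ell+1}=1$. Since $\delta_k=c_k\pm\delta_{k+1}$, downward induction places every $\delta_k$ in $[c_k/2,3c_k/2]$. But the first index $k$ with $a_k=b_k=1$ would give $\delta_{k+1}=-\alpha_{k+1}<0$. This proves the claim.

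Set
$$\alpha(a)=3^{-\ell-1}\alpha_1\in[0,1/2],\qquad\sigma=6^{-\ell-1},\qquad\lambda=\frac{\sigma}{10M^2},\qquad\varepsilon=\frac{\lambda\sigma}{10}.$$

*The stages.* We build two problems, indexed by $v=0,1$. Write $(x,y,z)$ for a function of the three states. The stages are listed in the order in which the backward recursion meets them.

First comes one stage for each $a\in\mathcal A$. Both decisions leave the state unchanged. One is free, and the other has cost vector $(0,0,\alpha(a))$. These stages act as the identity, and forcing the second decision produces $(0,0,\alpha(a))$.

Next comes one block for each $b\in\mathcal B$, where we put $b_{\ell+1}=0$. The component $z$ is never changed. The block consists of the following stages.

1. Replace $y$ by $(1-\lambda)x+\lambda z$.
2. For $k=1,\dots,\ell+1$, with $\theta_k=2\lambda6^{-k}$, replace $(x,y)$ by $\big(\tilde x,\frac12(x+\theta_k+y)\big)$. Here $\tilde x=\min\{x+\theta_k,y\}$ if $b_k=0$, and $\tilde x=y$ if $b_k=1$.
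3. If $v=0$, change nothing. If $v=1$, replace $x$ by $\min\{x+\lambda\sigma,y\}$.

Each of these is a Markov decision stage with at most two distinct decisions. The horizon is $N=M(\ell+4)$, and the initial state is the first one. All costs are nonnegative, and the total cost incurred in the blocks is less than 1, so M2 holds.

*Effect of one block.* Let $h_b^v(\alpha)$ be the first component produced by items 2 and 3 from $(x,y)=(0,\alpha)$, with $\lambda$ replaced by 1. By homogeneity and scaling, the block changes $x$ to
$$x+\lambda h_b^v(z-x).$$
The function $h_b^v$ is 1-Lipschitz. Since $\sum_k2\cdot6^{-k}\le2/5$, it maps $[0,1/2]$ into $[0,1]$.

Starting from $(0,\alpha(a))$, induction shows that $y-x=3^{-\ell-1}2^{1-k}\delta_k$ before step $k$ of item 2. After the last step, $y-x=\sigma|\delta_{\ell+1}-1|$. As $\delta_{\ell+1}$ is an integer, the claim gives
$$h_b^1(\alpha(a))-h_b^0(\alpha(a))=\begin{cases}0,&a\cdot b=0,\\ \sigma,&a\cdot b\ne0.\end{cases}\tag{11}$$

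*Effect of all the blocks.* Force the decision belonging to $a$, and let $x^{(j)}$ be the first component after $j$ blocks. Then $x^{(0)}=0$ and $|x^{(j)}|\le(1+\lambda)|x^{(j-1)}|+\lambda$, so $|x^{(j)}|\le2\lambda j$ for $j\le M$. By the Lipschitz property, the constrained value $W^v(a)=x^{(M)}$ satisfies
$$\Big|W^v(a)-\lambda\sum_{b\in\mathcal B}h_b^v(\alpha(a))\Big|\le\lambda^2M^2=\lambda\sigma/10.$$
Take approximations to $W^1(a)$ and $W^0(a)$ with error at most $\varepsilon$, subtract them, and divide by $\lambda\sigma$. By (11), the result is within $2/5$ of the number of $b\in\mathcal B$ with $a\cdot b\ne0$. Rounding therefore solves the orthogonal vectors problem.

For $\ell=\lceil K\log M\rceil$ we have $N=O(M\log M)$, and both $\log(1/\varepsilon)$ and the lengths of the data are $O(K\log N)$. An $O(N^{2-\nu})$ algorithm, with $\nu<1$ without loss of generality, would thus solve the orthogonal vectors problem in time $O(M^{2-\nu/2})$. Choosing $K$ for the exponent $\nu/2$, and then $C_\nu$ large enough, gives a contradiction. □

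Three questions remain open. For $n\ge3$, Theorems 3.1 and 4.2 differ by the factor $(\log N)^{n-2}$. For concave operators, we do not know whether any factor growing with $N$ is needed at fixed accuracy. Finally, the bounds of §4 are proved only for deterministic algorithms.
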